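# SURROGATE CONSTRAINT METHODS THAT SOLVE LINEAR INEQUALITIES EXACTLY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's surrogate constraint method for a system of $m$ inequalities $Ax\le b$ reaches the tolerance $2^{-L}$ within a number of iterations that is exponential in the encoding length $L$. We give surrogate constraint methods with memory that return an exactly feasible point, for real data and without assuming an interior point.

Suppose that the feasible set contains a ball of radius $r$ in an unknown affine subspace of codimension at most $k$, centered within distance $R\ge r$ of the origin. Put $\gamma=R/r$. We count products of $A$ with vectors, in exact arithmetic, and do not charge for other computation. A deterministic method stops after fewer than $k+\gamma^2$ surrogate constraints. For $k\ge1$ and sufficiently many variables, no deterministic method can save more than one of them in the worst case. A randomized method that is given $k,R,r$ succeeds with probability at least $1-\delta$ using $O((k+\gamma^{2/3})\log^3(m\gamma/\delta))$ products. This is optimal in $k$ and $\gamma$ up to the logarithmic factor.

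**Key words:** Linear inequalities, Surrogate constraint, Finite termination, Matrix-vector complexity, Randomized algorithms.

## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix and let $b\in\mathbb R^m$. The problem studied here is to find a point of the set $K$ of solutions of
$$Ax\le b. \tag{1.1}$$
In large applications such as image reconstruction, factoring $A$ is impractical, and the matrix is used only through products $Aw$ and $\pi A$. For a row vector $\pi\ge0$, the inequality $\pi Ax\le\pi b$ is called a *surrogate constraint*.

Yang [1990] [21] (see also [22]) extended the relaxation method of Agmon [1] and Motzkin and Schoenberg [17] by projecting onto surrogate constraints. His Theorem 3.5 concerns feasible systems with integer data of encoding length $L$. It gives the bound $q\,2^{4L-2}/(\lambda(2-\lambda)n)$ on the number of iterations needed to reduce all violations to $2^{-L}$. Here $q$ counts violated constraints and $\lambda$ is the relaxation parameter. A separate rounding procedure then produces a point of $K$.

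Later work follows three approaches.

(i) The first proves linear convergence, as in Goffin [1980] [11] and Kiwiel [1995] [15]. The rate depends on an error bound constant of the system, and the iteration bound grows with the accuracy required.

(ii) The second rescales the problem or uses cutting planes [4] [8]. This gives exact solutions, with bounds that depend on the dimension and on an encoding length or condition measure.

(iii) The third assumes that $K$ contains a full-dimensional ball of radius $r$, centered within distance $R$ of the origin. Put $\gamma=R/r$ and let the rows have unit length. After homogenization, the perceptron needs $O(\gamma^2)$ products [18], and its smoothed version needs $O(\gamma\sqrt{\log m})$ [19]. The best published bound is $\tilde O(\gamma^{2/3})$, by a deterministic algorithm of Karmarkar, O'Carroll and Sidford [2026] [13], where $\tilde O$ hides logarithmic factors. Kornowski and Shamir [16] proved a nearly matching deterministic lower bound. Wu and Fang [20] proved a randomized one for the associated matrix games.

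The bounds in (iii) are lost as soon as $K$ is flat in one direction, and they become arbitrarily large when it is nearly flat. We allow $k$ such directions. Write $d(\cdot,\cdot)$ for Euclidean distance and $A_i$ for the $i$-th row of $A$.

**Condition $C(k,R,r)$.** There are a point $z$ with $\|z\|\le R$ and a subspace $U$ with $\dim U\le k$ such that
$$z+w\in K\quad\text{whenever } w\perp U \text{ and } \|w\|\le r.$$
Throughout, $0<r\le R$ and $\gamma=R/r$.

Every feasible system satisfies this condition with $k=n-\dim K$ and some $R,r$. Neither $z$ nor $U$ is given. Moreover, $U$ need not be spanned by rows of $A$, so it cannot in general be removed by eliminating equations.

Under this condition we obtain the following bounds on the number of products needed to find a point of $K$ itself.

| | Upper bound | Worst-case lower bound |
|---|---|---|
| Deterministic | $k+\lceil\gamma^2\rceil-1$ products $\pi A$, and as many products $Aw$ | $k+\lceil\gamma^2\rceil-2$ products $\pi A$, for $k\ge1$ and $n$ large |
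| Randomized, given $k,R,r$ | $O((k+\gamma^{2/3})\log^3(m\gamma/\delta))$, with failure probability $\delta$ | $\Omega(k+\gamma^{2/3})$ |

The upper bounds involve no tolerance, encoding length or error bound constant, and they do not depend on $n$. To our knowledge, no such bounds were known for $k\ge1$. The table also shows that one thin direction destroys the deterministic exponent $2/3$ of [13], and that randomization restores it.

As in [13] and [16], only products are counted. Our methods store earlier directions, may put weight on satisfied constraints, and solve auxiliary problems exactly. We claim no improvement in total running time.

Section 2 fixes the notation. Sections 3, 4 and 5 each present one algorithm and its convergence results. Section 6 contains the lower bounds, and Section 7 compares the methods.

## 2. ASSUMPTIONS AND NOTATIONS

An algorithm knows $m$, $n$ and $b$. It learns about $A$ through *left products* $\pi A$ and *right products* $Aw$. The rows need not be normalized.

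**Notations:**

- $a_i=A_i^T$, and $\mathbf e_i$ is the $i$-th unit vector.
- $P_V$ is the orthogonal projector onto a subspace $V$.
- $\ell=1+\ln m$.
- $\sigma_i=d(a_i,U)$.
- A *Gaussian* vector or matrix has independent $N(0,1)$ entries.

With this notation, Condition $C(k,R,r)$ reads
$$\|z\|\le R,\qquad b-Az\ge r\sigma. \tag{2.1}$$

Each algorithm maintains a subspace $V\subseteq\mathbb R^n$, together with the products of $A$ with a basis of $V$. Adding a vector to $V$ therefore costs one right product. No further products are needed to test whether $\pi A\perp V$, or to solve a system restricted to $V$.

The proofs use two known lemmas.

**LEMMA 2.1 (Farkas).** *The system $Ax\le c$ has no solution in $V$ if and only if some $\pi\ge0$ satisfies $\pi A\perp V$ and $\pi c<0$.*

**LEMMA 2.2.** *Let $G$ be an $n\times q$ Gaussian matrix and let $g\in\mathbb R^n$ be a Gaussian vector.*

*(a) Let $S$ be a compact set of unit vectors with $\mathbb E\max_{u\in S}g^Tu\le\sqrt q/2$. With probability at least $1-e^{-q/32}$, no $u\in S$ has $u^TG=0$.*

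*(b) Let $E$ be a subspace with $16\dim E\le q$. With probability at least $1-2e^{-q/32}$, every $u\in E$ satisfies $\|u\|\le 2\|u^TG\|/\sqrt q\le3\|u\|$.*

Part (a) follows from Gordon's inequality [12] and Gaussian concentration, because the expected length of a Gaussian $q$-vector exceeds $\frac34\sqrt q$. Part (b) is the standard bound on extreme singular values [9]. In both parts the deviation is taken to be $\sqrt q/4$.

## 3. THE FIRST ALGORITHM (Orthogonal Surrogate Constraint Method)

The first method chooses the weights so that each surrogate normal is orthogonal to all earlier ones. For equations this is the principle of Craig's method [7]. Subspace minimization methods for convex functions have the same orthogonality [10].

### 3.1. Algorithm 1

**Initialize:** Let $V=\{0\}$, $x^0=0$ and $t=0$.

**Step 1:** If $K\cap V\neq\emptyset$, return a point of $K\cap V$.

**Step 2:** Choose any $\pi\ge0$ with $\pi A\perp V$ and $\pi b<0$, and compute $v=(\pi A)^T$. If $v=0$, report that (1.1) is infeasible. Otherwise put
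$$x^{t+1}=x^t-\frac{\pi Ax^t-\pi b}{\|v\|^2}\,v, \tag{3.1}$$
add $v$ to $V$, increase $t$ by one, and return to Step 1.

**Remark 3.1.** Formula (3.1) is Yang's step with $\lambda=1$. By Lemma 2.1, one linear feasibility problem in $t$ variables yields either the point in Step 1 or the weights in Step 2.

### 3.2. Convergence Results

**THEOREM 3.1.** *For every real system, Algorithm 1 gives a correct answer after at most $\operatorname{rank}A$ projections. Each projection strictly decreases the distance to every point of $K$. Under Condition $C(k,R,r)$, the number $T$ of projections satisfies*
$$T<k+\gamma^2 .$$

**PROOF:** The normals $v$ are nonzero, mutually orthogonal, and in the row space of $A$. This gives the first bound. Correctness follows from Lemma 2.1.

Since $x^t\in V$, we have $\pi Ax^t=0>\pi b$. Thus (3.1) projects $x^t$ onto a half-space that contains $K$ but not $x^t$. This proves the second assertion.

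For the last assertion we may assume $T\ge1$. Let $u_1,\dots,u_T$ be the normals scaled to unit length. Each satisfies $u_t^Tx<0$ on $K$. Maximizing over the points $z+w$ of the condition gives
$$-u_t^Tz>r\|P_{U^\perp}u_t\|.$$
By Bessel's inequality,
$$R^2\ge\sum_t(u_t^Tz)^2>r^2\Big(T-\sum_t\|P_Uu_t\|^2\Big)\ge r^2(T-k).$$
Q.E.D.

**Remark 3.2.** Suppose the rows have unit length and (1.1) has a solution of norm at most $R$. For $\varepsilon\le R$, the system $A_ix\le b_i+\varepsilon$ satisfies $C(0,R,\varepsilon)$. With the values $R=2^{L-1}/\sqrt n$ and $\varepsilon=2^{-L}$ used in [21], Theorem 3.1 gives $T<2^{4L-2}/n$. The case $k=0$ thus contains Yang's bound, without the factor $q$.

## 4. THE SECOND ALGORITHM (Parallel Randomized Surrogate Constraint Method)

Random subspaces have been used to reduce the dimension of optimization problems; see [3]. Here they need not meet $K$. Their purpose is to force every admissible surrogate constraint to make large progress.

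### 4.1. Algorithm 2

Fix an integer $p\ge1$. Run Algorithm 1, but before each execution of Step 1 add $p$ new Gaussian vectors to $V$. The $p$ right products can be computed in parallel.

### 4.2. Convergence

**THEOREM 4.1.** *Algorithm 2 always gives a correct answer. Under Condition $C(k,R,r)$, its expected number of iterations is*
$$O\big(1+k/p+\gamma\sqrt{\ell/p}\,\big).$$

**PROOF:** Correctness follows as before. Fix an integer $q\ge\max\{1,16k\}$ and put $\theta=\sqrt{q/(32\ell)}$. Let $Q$ be the convex hull of $0$ and the unit vectors $P_{U^\perp}a_i/\sigma_i$ with $\sigma_i>0$. Let $S$ be the set of unit vectors $u$ with $P_{U^\perp}u\in\theta Q$. If $S$ is nonempty, then
$$\mathbb E\max_{u\in S}g^Tu\le\sqrt k+\theta\sqrt{2\ln(m+1)}\le\sqrt q/2 .$$
By Lemma 2.2(a), with probability at least $1-e^{-q/32}$ no vector of $S$ is orthogonal to the first $q$ Gaussian vectors. Assume this event.

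Consider a unit normal $u=(\pi A)^T$ generated after these $q$ vectors have entered $V$. Then $u\notin S$, while $P_{U^\perp}u\in(\pi\sigma)Q$. Hence $\pi\sigma>\theta$, and (2.1) gives
$$-u^Tz=\pi(b-Az)-\pi b>r\theta .$$
By Bessel's inequality there are at most $\gamma^2/\theta^2$ such normals. The total number of projections is therefore at most $q/p+32\gamma^2\ell/q$.

If $q\ge\max\{16k,\gamma\sqrt{32\ell p}\}$, this number is at most $2q/p$. Summing the tail bounds $e^{-q/32}$ over these $q$ gives the expectation. Q.E.D.

## 5. THE THIRD ALGORITHM (Entropy Weighted Surrogate Constraint Method)

The third method chooses weights of nearly maximal entropy, subject to orthogonality. The right scale for the weight of row $i$ depends on the unknown number $\sigma_i$. We use the distance from $a_i$ to $V$ in its place, and improve this estimate by adding sampled rows to $V$.

Several ingredients have precedents. Entropy maximization under orthogonality constraints is the totally corrective update of Kivinen and Warmuth [14]. Charging steps to the part of the matrix already learned is an idea of [13]. The exchangeability argument for sampled rows is of the kind used in [5] and [6].

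### 5.1. Notations

The numbers $k,R,r$ and $\delta\in(0,1/2]$ are given. We assume $k\le m$, since otherwise $m$ left products reveal $A$. Put
$$\eta=\frac{r}{24(k+1)^2\gamma},\qquad J=\lceil\log_2(12(k+1)^2\gamma)\rceil,\qquad \Lambda=\lceil\log_2(53J\ell m/\delta)\rceil .$$

A vector $\mu\in\mathbb R^m$ is a *distance bound* for $V$ if $\mu_i\ge d(a_i,V)$ for all $i$. It remains one when $V$ grows.

For a set $S$ of row indices, $V_S$ is the span of $\{a_i:i\in S\}$. The entropy of a probability vector $\omega$ is $H(\omega)=-\sum_i\omega_i\ln\omega_i$.

### 5.2. Algorithm 3

The algorithm calls the following procedure. Its input is a right-hand side $c$, a number $\rho>0$, a subspace $V$, and a distance bound $\mu$ for $V$.

**Procedure STAGE$(c,\rho,V,\mu)$**

**Initialize:** Let $V_0=V$, $\nu=\mu$ and $\bar\Phi=+\infty$.

**Step A:** Put $\hat c=c+\frac{\rho}{12}(\mu-2\nu)$ and
$$\Omega=\{(\pi_i\mu_i)_{i=1}^m:\ \pi\ge0,\ \pi\mu=1,\ \pi A\perp V,\ \pi\hat c\le0\}.$$
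If $\Omega=\emptyset$, return $V$, $\nu$ and a point $x\in V$ with $Ax\le\hat c$.

Otherwise let $f_i=\|P_Va_i-P_{V_0}a_i\|^2/\mu_i^2$, with $f_i=0$ when $\mu_i=0$. Compute
$$\Phi=\max_{\omega\in\Omega}\Big(H(\omega)-\sum_i\omega_if_i\Big),$$
the maximizer $\omega$, and a weight vector $\pi$ that produces it.

**Step B (sampling):** If $\Phi<\bar\Phi-1/16$, do the following.

1. Set $\bar\Phi=\Phi$.
2. Draw $64k\Lambda$ indices independently from $\omega$, and add the corresponding rows to $V$.
3. Draw an $n\times32\Lambda$ Gaussian matrix $G$, and replace each $\nu_i$ by
$$\min\{\nu_i,\ 2\|A_iP_{V^\perp}G\|/\sqrt{32\Lambda}\}.$$
4. Go to Step A.

**Step C (surrogate):** Otherwise add $v=(\pi A)^T$ to $V$ and go to Step A.

**Main algorithm**

**Step 1:** Draw an $n\times q$ Gaussian matrix $G_0$, where $q=32(k+1)\Lambda$, and compute $AG_0$. For row vectors $\pi$ of either sign, and for index sets $S$, define
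$$\|\pi\|_*=2\|\pi AG_0\|/\sqrt q,\qquad \mu_i(S)=\min\{\|\mathbf e_i^T-\pi\|_*:\operatorname{supp}\pi\subseteq S\}.$$

**Step 2:** Find a set $S$ with $|S|\le k$ and a vector $s\in\mathbb R^m$ such that
$$r\mu(S)\le3(k+1)s, \tag{5.1}$$
$$|\pi(b-s)|\le R\|\pi\|_*\quad\text{whenever }|\operatorname{supp}\pi|\le k+1. \tag{5.2}$$
Set $V=V_S$, $\mu^0=\mu(S)$ and $c=b-\eta\mu^0$.

**Step 3:** For $j=0,\dots,J-1$, let $(V,\mu^{j+1},x^j)$ be the output of STAGE$(c,r/2,V,\mu^j)$.

**Step 4:** Return
$$x=\frac1{2^J-1}\sum_{j=0}^{J-1}2^jx^j .$$

The algorithm reports failure if a step cannot be carried out, or if the bound on products proved below is exceeded.

### 5.3. Convergence

The first lemma shows that a few rows can stand in for the unknown subspace $U$.

**LEMMA 5.1.** *(a) There is a set $S^*$ with $|S^*|\le k$ and $d(a_i,V_{S^*})\le(k+1)\sigma_i$ for all $i$.*

*(b) Let $S$ consist of $64k\Lambda$ independent draws from a probability vector $\omega$. With probability at least $1-2^{-\Lambda}$,*
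$$\omega\{i:d(a_i,V_S)>2\sigma_i\}\le1/16 .$$

**PROOF:** (a) For $\varepsilon>0$ put $\tilde a_i=a_i/(\sigma_i+\varepsilon)$, so that $\|P_{U^\perp}\tilde a_i\|\le1$. Among the vectors $P_U\tilde a_i$, choose a basis of their span with maximal volume, indexed by $S^*$. By Cramer's rule, every $P_U\tilde a_i$ is a combination of this basis with coefficients in $[-1,1]$. Hence $d(\tilde a_i,V_{S^*})\le k+1$. There are finitely many index sets, so one of them works along a sequence $\varepsilon\to0$.

(b) We first show that, in any finite list of rows, at most $2k$ members $a_j$ have distance $d_j>2\sigma_j$ from the span of the other members.

Suppose there are $h$ such members. Let $Z$ have their vectors $a_j/d_j$ as columns. Let $Y$ have as columns the corresponding components orthogonal to the other members, scaled to unit length. Then $Y^TZ=I_h$.

Since $Y^TP_UZ$ has rank at most $k$, the matrix $Y^TP_{U^\perp}Z$ acts as the identity on a subspace of dimension at least $h-k$. The sum of its singular values is thus at least $h-k$. This sum is also at most $\|Y\|_F\|P_{U^\perp}Z\|_F\le h/2$. Hence $h\le2k$.

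Apply this to $64k+1$ independent draws. By symmetry, the last one is such a member with probability less than $1/32$. By Markov's inequality, a batch of $64k$ draws has the required property with probability at least $1/2$. It suffices that one of the $\Lambda$ independent batches has it. Q.E.D.

The next lemma analyzes one stage.

**LEMMA 5.2.** *Suppose that $\|z'\|\le R'$, that $c-Az'\ge\rho\sigma$, and that $\mu$ is a distance bound for $V$. With probability at least $1-51\ell m2^{-\Lambda}$, the following statements hold for STAGE$(c,\rho,V,\mu)$.*

*(i) It makes at most $17\ell$ sampling steps and at most $1+(48\ell R'/\rho)^{2/3}$ surrogate steps.*

*(ii) It returns a distance bound $\nu$ for the final subspace, and a point $x$ with*
$$Ax\le c+\tfrac{\rho}{12}(\mu-2\nu). \tag{5.3}$$

**PROOF:** *The returned point exists.* Suppose that $\Omega=\emptyset$ and that $Ax\le\hat c$ has no solution in $V$. Take $\pi$ from Lemma 2.1. If $\pi\mu>0$, a multiple of $\pi$ produces a point of $\Omega$, which is impossible. If $\pi\mu=0$, then $\pi$ is supported on rows that lie in $V_0$. In that case $\pi A=0$ and $\pi c=\pi\hat c<0$, which contradicts $Az'\le c$.

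*The potential.* The set $\Omega$ is a polytope of probability vectors. It can only shrink, because $V$ grows and $\nu$ decreases. Each $f_i$ is nondecreasing and lies in $[0,1]$. Hence $-1\le\Phi\le\ln m$.

Compare two executions of Step A with nonempty $\Omega$, and mark the later one by primes. Put
$$h^2=\sum_i(\sqrt{\omega_i}-\sqrt{\omega_i'})^2.$$
The maximizer $\omega$ is positive wherever any point of $\Omega$ is positive. Since $\omega'\in\Omega$, first-order optimality gives
$$\Phi-\Big(H(\omega')-\sum_i\omega_i'f_i\Big)\ge\sum_i\omega_i'\ln\frac{\omega_i'}{\omega_i}\ge h^2 .$$
The last inequality follows from $\ln y\ge2(1-y^{-1/2})$. Therefore
$$\Phi-\Phi'\ge h^2+\sum_i\omega_i'(f_i'-f_i). \tag{5.4}$$
In particular, $\Phi$ never increases, and its total decrease is at most $\ell$.

*Sampling steps.* Successive finite values of $\bar\Phi$ differ by more than $1/16$. Hence there are at most $1+16\ell\le17\ell$ sampling steps.

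At each of them, apply Lemma 5.1(b), and apply Lemma 2.2(b) to each vector $P_{V^\perp}a_i$. The conditional probability that any of these conclusions fails is at most $2^{-\Lambda}+2me^{-\Lambda}\le3m2^{-\Lambda}$. Assume from now on that none fails.

Then $\nu$ remains a distance bound, and just after a sampling step $\nu_i\le3d(a_i,V)$ for all $i$. Consequently the set
$$B=\{i:\nu_i>6\sigma_i\}$$
has mass at most $1/16$ under the distribution $\bar\omega$ used in the latest sampling step.

*Each surrogate normal is correlated with $z'$.* At a surrogate step we have $\Phi\ge\bar\Phi-1/16$. By (5.4), the entrywise square roots of $\omega$ and $\bar\omega$ are within Euclidean distance $1/4$. Thus
$$\sqrt{\omega(B)}\le\sqrt{\bar\omega(B)}+\tfrac14\le\tfrac12 .$$
Using $\pi\hat c\le0$, $\pi\mu=1$ and $\nu\le\mu$, we obtain
$$-v^Tz'=\pi(c-Az')-\pi c\ge\frac{\rho}{12}+\rho\,\pi\Big(\sigma-\frac{\nu}{6}\Big)\ge\frac{\rho}{12}-\frac{\rho}{6}\,\omega(B)\ge\frac{\rho}{24}.$$
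The normals $v_t$ of the surrogate steps are therefore nonzero, and they are mutually orthogonal. Bessel's inequality gives
$$\sum_t\|v_t\|^{-2}\le(24R'/\rho)^2. \tag{5.5}$$

*Long normals decrease the potential.* Consider a surrogate step after which $\Omega$ is still nonempty, and mark the next execution of Step A by primes. Let $u=v/\|v\|$. Put $\xi_i=A_iu/\mu_i$ if $\mu_i>0$. If $\mu_i=0$, then $A_iu=0$, and we put $\xi_i=0$.

Since $u\perp V_0$, we have $|\xi_i|\le1$. Also
$$f_i'-f_i=\xi_i^2,\qquad \sum_i\omega_i\xi_i=\|v\|,\qquad\sum_i\omega_i'\xi_i=0 .$$
Write $\Delta_i=\sqrt{\omega_i}-\sqrt{\omega_i'}$. Then $\omega_i-\omega_i'=\Delta_i^2+2\Delta_i\sqrt{\omega_i'}$, and (5.4) yields
$$\|v\|=\sum_i\big(\Delta_i^2+2\Delta_i\sqrt{\omega_i'}\big)\xi_i\le2h^2+\sum_i\omega_i'\xi_i^2\le2(\Phi-\Phi').$$

Suppose there are $T$ such steps. Their normals have total length at most $2\ell$. By Hölder's inequality and (5.5),
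$$T\le\Big(\sum_t\|v_t\|\Big)^{2/3}\Big(\sum_t\|v_t\|^{-2}\Big)^{1/3}\le(48\ell R'/\rho)^{2/3}.$$
At most one further surrogate step makes $\Omega$ empty. Q.E.D.

The stages by themselves give linear convergence. For exact termination we need a little slack in which to absorb the remaining error. The vector $s$ of Step 2 need not be the slack vector of any point. The next lemma shows that a fixed fraction of it is nevertheless available.

**LEMMA 5.3.** *Assume Condition $C(k,R,r)$. With probability at least $1-2m2^{-\Lambda}$, Step 2 has a solution, and every solution has the following properties.*

*(i) The vector $\mu^0$ is a distance bound for $V_S$.*

*(ii) Some $z'$ satisfies $\|z'\|\le2R$ and $c-Az'\ge\frac r2\sigma$.*

**PROOF:** Apply Lemma 2.2(b) to the span of each $(k+1)$-tuple of rows. Except with probability $2m^{k+1}e^{-(k+1)\Lambda}\le2m2^{-\Lambda}$,
$$\|\pi A\|\le\|\pi\|_*\le3\|\pi A\|\quad\text{whenever }|\operatorname{supp}\pi|\le k+1. \tag{5.6}$$
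Assume (5.6). For $|S|\le k$ it gives
$$d(a_i,V_S)\le\mu_i(S)\le3d(a_i,V_S),$$
which proves (i). Together with (2.1), it also shows that the set $S^*$ of Lemma 5.1(a) and the vector $b-Az$ satisfy (5.1) and (5.2).

Now let $(S,s)$ be any solution. By (5.2) and (5.6),
$$|\pi(b-s)|\le3R\|\pi A\|\quad\text{whenever }|\operatorname{supp}\pi|\le k+1. \tag{5.7}$$
For $\pi$ supported on $S^*$, the rule $\pi A\mapsto\pi(b-s)$ thus defines a linear functional on $V_{S^*}$ of norm at most $3R$. Hence there is $y\in V_{S^*}$ with $\|y\|\le3R$ and $A_jy=b_j-s_j$ for all $j\in S^*$.

Fix $i$. Choose $\pi$ so that $\pi-\mathbf e_i^T$ is supported on $S^*$ and $\pi A\perp V_{S^*}$. Then $\|\pi A\|\le(k+1)\sigma_i$, and
$$b_i-s_i-A_iy=\pi(b-s-Ay)=\pi(b-s).$$
It follows from (5.7) that $b-Ay\ge s-3R(k+1)\sigma$.

Put $\tau=1/(8(k+1)\gamma)$ and $z'=(1-\tau)z+\tau y$. Then $\|z'\|\le2R$. By (2.1) and (5.1),
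$$b-Az'\ge\Big(\frac78-\frac38\Big)r\sigma+\tau s\ge\frac r2\sigma+\eta\mu^0 .$$
This proves (ii). Q.E.D.

**THEOREM 5.4.** *Assume Condition $C(k,R,r)$. With probability at least $1-\delta$, Algorithm 3 returns a point that satisfies $Ax\le b$ exactly. The number of products is*
$$O\Big(J\big[(k+1)\ell\Lambda+(\gamma\ell)^{2/3}\big]\Big)=O\Big((k+\gamma^{2/3})\log^3\frac{m\gamma}{\delta}\Big).$$

**PROOF:** Apply Lemma 5.3, and then apply Lemma 5.2 to the $J$ stages in turn, with $R'=2R$ and $\rho=r/2$. The total failure probability is at most $53J\ell m2^{-\Lambda}\le\delta$.

Multiply inequality (5.3) for stage $j$ by $2^j$ and sum over $j$. The sum telescopes, and we obtain
$$Ax-c\le\frac{r}{24(2^J-1)}\big(\mu^0-2^J\mu^J\big)\le\frac r2\,2^{-J}\mu^0\le\eta\mu^0 .$$
Since $c+\eta\mu^0=b$, the point $x$ is feasible.

Steps 1 and 2 use $O((k+1)\Lambda)$ products, and so does each sampling step. Each surrogate step uses two. Lemma 5.2(i) now gives the stated count. Q.E.D.

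**Remark 5.1.** If $\|A_i\|\le1$ for all $i$, one may omit Steps 1 and 2 and start with $V=\{0\}$, $\mu^0=(1,\dots,1)^T$ and $c=b$. For any number $J$ of stages, with $\Lambda$ chosen accordingly, the same proof bounds every violation by $2^{-J}r$. This linear rate involves no error bound constant.

## 6. LOWER BOUNDS

In this section an algorithm may be told $k,R,r$. It may multiply by vectors of any sign, and it may return a point of any norm.

### 6.1. Deterministic Methods

The proof uses a resisting oracle, as in [16]. The new feature is that one thin direction hides the scales of the rows.

**THEOREM 6.1.** *Let $k\ge1$, $\varepsilon>0$ and $N=k+\lceil\gamma^2\rceil-2\ge1$. Consider a deterministic algorithm that makes fewer than $N$ left products and at most $n-N-2$ right products. It fails to return a feasible point for some system of $N+1$ inequalities in $n$ variables that satisfies $C(k,R,r)$ and has all row norms in $[1,1+\varepsilon]$.*

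**PROOF:** Put $j=\lceil\gamma^2\rceil-1$, so that $N=k-1+j$. Put $\alpha=(R-r\sqrt j)/\sqrt N>0$. Fix $\beta\in(0,1/2]$ so small that $\kappa=2^{N+1}\beta$ satisfies
$$2R\kappa+r\beta\le\alpha,\qquad \beta(1+\kappa)\le\varepsilon .$$
The system will be
$$-x_1\le0,\qquad x_1-\sum_{t=1}^N\beta^tc_i^{(t)}\,u_t^Tx\le-r\beta^{N+1}\quad(i=1,\dots,N). \tag{6.1}$$
The vectors $c^{(t)}\in\mathbb R^N$ and $u_t\in\mathbb R^n$ are chosen while the algorithm runs.

*Construction.* We maintain subspaces $\mathbb R^N=E_0\supset E_1\supset\cdots$ and distinct indices $i_1,i_2,\dots$. After step $t$, the indices other than $i_1,\dots,i_t$ are called free. The free coordinates parametrize $E_t$, and
$$\|c\|_1\le2^t\sum_{i\text{ free}}|c_i|\qquad(c\in E_t). \tag{6.2}$$

At the $t$-th left product, let $\pi$ be the weights on the last $N$ rows. On $E_{t-1}$, the expression $\pi c$ is a linear form in the free coordinates. Let $i_t$ be a free index whose coefficient has the largest absolute value, and let $E_t$ be the kernel of the form. If the form vanishes, take any free $i_t$ and define $E_t$ by $c_{i_t}=0$.

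On $E_t$, the value $|c_{i_t}|$ is at most the sum of the absolute values of the remaining free coordinates. Hence (6.2) persists.

Let $c^{(t)}\in E_{t-1}$ have coordinate $1$ at $i_t$ and $0$ at the other free indices. Then $\|c^{(t)}\|_1\le2^{t-1}$. Let $u_t$ be a unit vector orthogonal to $\mathbf e_1$, to $u_1,\dots,u_{t-1}$, and to all vectors used so far in right products.

Every product is answered using only the terms of (6.1) that have already been defined. When the algorithm returns $\hat x$, continue the construction with $\pi=0$ up to $t=N$, now also requiring $u_t\perp\hat x$. The bound on right products leaves room for these choices.

All answers agree with the final matrix. Indeed, each later $c^{(t)}$ is annihilated by the earlier left vectors, and each later $u_t$ is orthogonal to the earlier right vectors.

*The output is infeasible.* The row with index $i_t$ is
$$\mathbf e_1^T-\beta^t(u_t+y_t)^T,\qquad y_t\perp\mathbf e_1,\quad\|y_t\|\le\kappa,$$
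and $y_N=0$. This gives the claim on row norms. Since $u_N\perp\hat x$, row $i_N$ requires $\hat x_1<0$, whereas the first row requires $\hat x_1\ge0$.

*The condition holds.* Take
$$U=\operatorname{span}(\mathbf e_1,u_1,\dots,u_{k-1}),\qquad z=\alpha\sum_{t=1}^Nu_t+r\sum_{t=k}^Nu_t .$$
Then $\|z\|\le\alpha\sqrt N+r\sqrt j=R$. Let $x=z+w$, where $w\perp U$ and $\|w\|\le r$. Then $x_1=0$, $\|x\|\le2R$, and $u_t^Tx\ge\alpha$ for every $t$. Thus
$$(u_t+y_t)^Tx\ge\alpha-2R\kappa\ge r\beta,$$
and $x$ satisfies (6.1). Q.E.D.

By Theorem 3.1, Algorithm 1 uses at most $N+1$ left products and $N+1$ right products on every system that satisfies $C(k,R,r)$.

### 6.2. Randomized Methods

We use the fact that the unexplored part of a Gaussian matrix remains Gaussian. Braverman, Hazan, Simchowitz and Woodworth [2] used this principle for linear regression.

**LEMMA 6.2.** *Let $W$ be an $N\times N$ Gaussian matrix with $N\ge8$. Suppose an algorithm makes at most $N/2-1$ products with $W$ and returns $x$. Then, for every $\varepsilon>0$,*
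$$\Pr\big[\|Wx-\mathbf e_1\|\le\varepsilon\big]\le2(\varepsilon\sqrt N)^{1/2}.$$

**PROOF:** Fix the random choices of the algorithm. Append the product $Wx$, and pad the sequence to exactly $j=\lfloor N/2\rfloor$ products.

We reveal extra information so that, after $t$ products, $W=M+PW_tQ^T$. Here $M,P,Q$ are known, and $W_t$ is a square Gaussian matrix of order $N-t$, independent of everything revealed. Initially $W_0=W$.

The next right product is determined by $W_tw$ for a known unit vector $w$. Rotate $w$ to the first coordinate on the right, and rotate $W_tw$ to the first coordinate on the left. By rotation invariance, $W_t$ becomes
$$\begin{pmatrix}\chi&g^T\\0&W_{t+1}\end{pmatrix}.$$
The entry $\chi$ has the chi distribution with $N-t$ degrees of freedom and is independent of the past. The block $W_{t+1}$ is Gaussian and independent of the past, of $W_tw$ and of $g$. Reveal $W_tw$ and $g$. A left product is handled by transposition.

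It follows that $|\det W|=D\,|\det W_j|$, where $D$ is known. The factor $D$ is a product of independent chi variables with $N-j+1,\dots,N$ degrees of freedom. Since $\mathbb E\chi_d^2=d$ and $\mathbb E\chi_d^{-2}=1/(d-2)$,
$$\mathbb ED\cdot\mathbb ED^{-1}\le\Big(\frac{N(N-1)}{(N-j)(N-j-1)}\Big)^{1/2}\le4. \tag{6.3}$$

Let $F(t)=\Pr[|\det W_j|\le t]$. The variable $|\det W_j|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_{N-j}$. The density of $\chi_1$ is bounded and has a positive limit at $0$, and $\mathbb E\chi_d^{-1}<\infty$ for $d\ge2$. Hence $F(t)/t$ is bounded and has a positive limit as $t\to0$.

Fix $B>0$, and let $\mathcal G$ be the event that $\|Wx-\mathbf e_1\|\le\varepsilon$ and $\|x\|\le B$. This event is determined by the revealed information. By dominated convergence,
$$\lim_{t\to0}\Pr\big[\mathcal G\ \big|\ |\det W|\le t\big]=\lim_{t\to0}\frac{\mathbb E[1_{\mathcal G}F(t/D)]}{\mathbb E F(t/D)}=\frac{\mathbb E[1_{\mathcal G}D^{-1}]}{\mathbb ED^{-1}}. \tag{6.4}$$

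Let $y$ be a unit left singular vector of $W$ for its least singular value. If $\mathcal G$ holds and $|\det W|\le t$, then
$$|y_1|\le\|Wx-\mathbf e_1\|+\|y^TW\|\,\|x\|\le\varepsilon+t^{1/N}B .$$
Up to sign, $y$ is uniform on the sphere and independent of the singular values. The density of a coordinate of a uniform unit vector is at most $\sqrt N/2$. Therefore the limit in (6.4) is at most $\varepsilon\sqrt N$.

By the Cauchy–Schwarz inequality and (6.3),
$$\Pr[\mathcal G]^2\le\mathbb E[1_{\mathcal G}D^{-1}]\cdot\mathbb ED\le4\varepsilon\sqrt N .$$
Let $B\to\infty$. Q.E.D.

**THEOREM 6.3.** *Let $N=\max\{k,\lfloor(\gamma/4000)^{2/3}\rfloor\}$, and suppose that $N\ge8$. Every randomized algorithm that makes at most $N/2-1$ products succeeds with probability less than $1/2$ on some system of $2N$ inequalities in $N$ variables that satisfies $C(k,R,r)$.*

**PROOF:** By scaling $b$ we may take $R=10$. Let $W$ be Gaussian, and consider the system
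$$|(Wx-\mathbf e_1)_i|\le\frac1{100N}\qquad(i=1,\dots,N). \tag{6.5}$$
By Lemma 6.2 with $\varepsilon=1/(100\sqrt N)$, the algorithm solves (6.5) with probability at most $0.2$.

Let $z=W^{-1}\mathbf e_1$. The number $1/\|z\|$ is the distance from the first row of $W$ to the span of the other rows, so it is distributed as $|N(0,1)|$. Hence $\Pr[\|z\|>10]<0.08$. The probability that some row has norm above $4\sqrt N$ is at most $Ne^{-9N/2}<0.02$.

Outside these two events, (6.5) satisfies the condition. If $N=k$, take $U=\mathbb R^N$. Otherwise take $U=\{0\}$, because the ball around $z$ of radius $1/(400N^{3/2})\ge10/\gamma=r$ is feasible.

An algorithm that succeeds with probability at least $1/2$ on every system satisfying the condition would thus solve (6.5) with probability at least $0.45$. This is a contradiction. Q.E.D.

## 7. GEOMETRIC INTERPRETATION AND COMPARISON OF THE METHODS

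All three methods draw on the same budget: mutually orthogonal normals can capture at most $R^2$ of the squared length of $z$.

In Algorithm 1, each normal uses up either part of the $k$ dimensions of $U$ or about $r^2$ of this budget. In Algorithm 2, the random directions exclude normals that lie close to $U$ or that have a small weighted slack. Each remaining normal therefore uses up more. In Algorithm 3, the entropy weights make the rows nearly cancel, so that most normals are short before scaling and capture much of $z$ after scaling.

The methods differ considerably in their work between products. Algorithms 1 and 2 need none of $k,R,r$, and each iteration solves one linear feasibility problem in $\dim V$ variables. Algorithm 3 solves entropy maximization problems, and a direct implementation of its Step 2 examines $m^{O(k+1)}$ sets of rows. We do not know whether the product count of Theorem 5.4 can be attained with an amount of other work that is polynomial in $m$, $n$, $k$ and $\gamma$.
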